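# Tight List-Size Bounds for Finding Colorable Subgraphs in Semirandom Graphs

Claude

*Autonomous unpublished manuscript*

**Abstract**

Louis and Vora studied graphs in which an arbitrary bipartite or tripartite graph is planted on $k$ of the $n$ vertices, the edges leaving it are random with density $1/2$, and the rest is adversarial. For $k=\Omega(\sqrt{n\log n})$ and suitably balanced color classes, they compute a polynomial-size list containing an approximation of the planted set. We ask how short the list can be if any nearly $r$-colorable set of $k$ vertices is an acceptable answer. With unbounded time, one set is enough.

Fix $r$, let the planted color classes have equal size, and let $k\ge C_r\sqrt{n\log n}$. Assuming $\mathrm{NP}\ne\mathrm{RP}$, we show that the best list size in polynomial time is $\Theta((n/k)^{\lfloor r/3\rfloor})$. Our lower and upper bounds are the same binomial coefficient, evaluated at $n$ and at $n+O((n/k)^2\log n)$. For two colors, a single answer can be found with high probability throughout this range. For $r\ge3$, the threshold for doing so is $k=rn/(r+3)+O(\log n)$, which is about $n/2$ in the tripartite case. The lower bound holds even when the planted set is essentially the only solution.

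**2012 ACM Subject Classification** Theory of computation → Graph algorithms analysis; Theory of computation → Problems, reductions and completeness

**Keywords and phrases** Semirandom Models, Planted Subgraphs, List Recovery, Graph Coloring, Lower Bounds

## 1 Introduction

Feige and Kilian [8] introduced their semirandom model to study when an efficient algorithm can find an independent set as large as a planted one. Later work, often phrased for cliques, computes a list that contains the planted set [4, 3, 2, 11]. When the cut is random, [2, 11] reach planted size $k=\Omega(\sqrt{n\log n})$. Such a list also solves the original search problem, because each member can be tested for being a clique.

Louis and Vora [14] extended this approach to arbitrary planted bipartite graphs with class ratio below 3, and to arbitrary balanced tripartite graphs. For $k=\Omega(\sqrt{n\log n})$ their lists have sizes $n^{12}$ and $n^{18}$, respectively, and contain an approximation of the planted set. Their tripartite theorem raises a difficulty that is absent for cliques: the members of the list can no longer be tested efficiently. We determine what this difficulty costs, for any fixed number of colors.

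▶ **Definition 1** (Semirandom planted $r$-colorable subgraph, $\mathrm{SRP}_r(n,k)$). *Let $k=rs$ and $V=[n]$. A graph $G$ on $V$ is formed in three stages.*

1. *A random $k$-set $S$ receives an arbitrary graph whose vertices split into independent sets $S_1,\dots,S_r$ of size $s$.*
2. *Every pair with exactly one endpoint in $S$ becomes an edge with probability $1/2$, independently.*
3. *An adversary who has seen these edges chooses the graph on $V\setminus S$.*

The case $r=3$ is the model $\mathrm{SRPT}(n,k,1/2)$ of [14], and $r=2$ is their balanced bipartite model.

Identifying $S$ itself requires a long list, by symmetry. If $G$ consists of $\lfloor n/s\rfloor$ independent sets of size $s$ joined by random edges, then all $\binom{\lfloor n/s\rfloor}{r}$ unions of $r$ of them are equally likely to be $S$. But each of these unions is $r$-colorable, so the example says nothing about finding a solution.

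We therefore accept any good set. Define the *value* $\mathrm{val}(W)$ of $W\subseteq V$ to be the number of vertices in a largest induced $r$-colorable subgraph of $G[W]$. The task is to output a short list of $k$-sets, one of which has value close to $k$. No coloring has to be produced. Exhaustive search solves this task with a list of size one.

Throughout, $r$ is a constant and $n$ is large. A success probability must hold for every planted graph and every adversary. In the lower bounds, $k=k(n)$ is any polynomial-time computable multiple of $r$ with $n^\gamma\le k\le n$, for a constant $\gamma>0$. Put

$$j=\Big\lfloor\frac r3\Big\rfloor,\qquad \Lambda_r(n,k)=\binom{j+\big\lfloor\frac{r(n-k)}{3k}\big\rfloor}{j}.$$

In particular, $\Lambda_2(n,k)=1$ and $\Lambda_3(n,k)=\lfloor n/k\rfloor$. We prove the following two bounds.

▶ **Theorem 2.** *For every $r\ge3$ there is an $\epsilon>0$ such that the following holds for every constant $c>0$. Unless $\mathrm{NP}=\mathrm{RP}$, no randomized polynomial time algorithm for $\mathrm{SRP}_r(n,k)$ that outputs at most $\ell=\ell(n)$ sets of size $k$ includes a set of value at least $(1-\epsilon)k$ with probability at least*

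$$\frac{\ell}{\Lambda_r(n,k)}+n^{-c}.$$

*In the hard instances the adversary ignores the cut, and with high probability every $k$-set of value $k$ differs from $S$ in $O(\log n)$ vertices.*

▶ **Theorem 3.** *For every $r\ge1$ there are a constant $C$ and a deterministic polynomial time algorithm for $\mathrm{SRP}_r(n,k)$ with the following guarantee when $k\ge C\sqrt{n\log n}$. It outputs at most*

$$\Lambda_r(n^+,k),\qquad\text{where } n^+=n+C(n/k)^2\log n,$$

*sets of size $k$, and with probability at least $1-n^{-r}$ one of them has value at least $k-C\log n$.*

*For $r\le3$, it can instead output the same number of sets so that, with the same probability, one of them induces an $r$-colorable graph on at least $k-C\log n$ vertices.*

The two bounds are equal unless a multiple of $3k/r$ lies in $(n-k,\,n^+-k]$. For $\sqrt{n\log n}\ll k\ll n$ both are

$$(1+o(1))\,\frac1{j!}\Big(\frac{rn}{3k}\Big)^{j}.$$

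Keeping $\ell$ random members of the list in Theorem 3 shows that the dependence on $\ell$ in Theorem 2 is tight in the same sense.

For $r\ge3$, one set suffices when $k\ge rn/(r+3)+C'\log n$ for a suitable constant $C'$. When $k\le rn/(r+3)$, a single set cannot succeed with probability $1/2+n^{-c}$ unless $\mathrm{NP}=\mathrm{RP}$. Thus a third color moves the size at which one answer can be found with high probability from $O(\sqrt{n\log n})$ to about $n/2$, although polynomial lists remain available at $\sqrt{n\log n}$.

The only inapproximability result behind Theorem 2 is the PCP theorem. For weaker approximations we use the following statement, for which a proof appears in the recent preprint [16].

▶ **Hypothesis 4.** *For every $0<\delta<1/3$, it is NP-hard under many-one reductions to distinguish 3-colorable graphs from graphs in which every independent set contains less than a $\delta$ fraction of the vertices.*

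▶ **Theorem 5.** *Assume Hypothesis 4 and $\mathrm{NP}\ne\mathrm{RP}$, and fix $0<\beta<1$ and $c>0$.*

*(a) No randomized polynomial time algorithm for $\mathrm{SRP}_3(n,k)$ that outputs at most $\ell$ sets includes one inducing a 3-colorable graph on at least $\beta k$ vertices with probability at least $\ell/\lfloor n/k\rfloor+n^{-c}$.*

*(b) Let $r=3j$ and $k\ge C\sqrt{n\log n}$, and let $e$ be an integer with $(e-1)/j<\beta<e/j$. A list of $O((n/k)^e)$ sets of size $k$ that contains a set of value at least $\beta k$ with probability $0.99$ can be computed in polynomial time. For some constant $c'>0$, such a list of size at most $c'(n/k)^e$ cannot.*

### 1.1 Other Related Work

**Lower Bounds in Semirandom Models.** [22] showed that a semirandom planted clique of size $o(\sqrt n)$ cannot be identified from one of its vertices. That bound is information-theoretic and concerns the planted set. [8] proved computational hardness for a sparse cut to which the adversary may add edges. [7] proved hardness for independent sets planted adversarially in sparse random graphs, and [5] studied the complexity of finding planted 3-colorings. In Theorem 2 the cut is dense and unmodified, $k$ may be linear in $n$, and no coloring is requested.

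**Planted Colorable Subgraphs.** [9] considered $k=(1-\epsilon)n$ with an outside graph chosen before the cut, and colored most vertices using polynomially many colors. They observed that an outside independent set can be indistinguishable from a color class without making the instance hard. Our algorithm uses a more general exchange of this kind. In the model of [13], the cut is adversarial and the outside graph is random, and there a single set approximates $S$.

**Selection and Coloring Hardness.** Choosing a yes-instance from several instances goes back to P-selectivity [20]. [21] ruled out efficient membership comparison for SAT, assuming $\mathrm{NP}\neq\mathrm{RP}$, by decoding a unique witness. Lemma 7 follows that strategy with the Goldreich–Levin decoder [10]. Gap hardness of 3-coloring with perfect completeness goes back to [18]. [6] proved the analogue of Hypothesis 4 for 8-colorable graphs.

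## 2 Proof Overview

**Hiding the solution among blocks**

We divide most of $V$ into blocks of size $3s$, place a hard instance of 3-coloring in each, and join different blocks by random edges. Every union of blocks then has a random cut. The reduction can therefore produce a legitimate instance without knowing which $j$ blocks are 3-colorable.

The random edges confine each independent set to essentially one block, so any solution reveals those $j$ blocks. We let their indices encode a hash of the unique satisfying assignment of a formula. Any noticeable advantage over guessing then recovers the assignment.

**Finding blocks in an arbitrary instance**

For the upper bound we must show that an adaptive adversary can do no better than this. We first compute a polynomial list containing $S$, using the greedy method of [2, 11, 14]. We then discard candidates whose cuts fail two correlation tests.

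No surviving candidate splits a planted color class by more than $O(\log n)$ vertices. Intersections of the survivors and their complements therefore give nearly disjoint sets, which we call *atoms*. The set $S$ is nearly a union of atoms, and the size of an atom in $S$ tells us how many color classes it contains.

**Counting the guesses**

An atom that accounts for one or two colors can be tested. If it passes, we may use it whether or not it belongs to $S$. Only atoms with at least three colors have to be guessed, and a solution contains at most $\lfloor r/3\rfloor$ of them. It suffices to try the inclusion-minimal guesses. These form an antichain, and the LYM inequality gives the binomial coefficient in Theorem 3.

## 3 Reduction, Algorithm and Analysis

### 3.1 The Lower Bound

Here we prove Theorem 2. In the promise problem $\mathrm{Gap}(\theta)$, a graph $H$ is a yes-instance if it is 3-colorable. It is a no-instance if every induced 3-colorable subgraph has at most $\theta|V(H)|$ vertices. The next lemma is standard.

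▶ **Lemma 6.** *$\mathrm{Gap}(\theta_0)$ is NP-hard for some $\theta_0<1$. Under Hypothesis 4, $\mathrm{Gap}(\theta)$ is NP-hard for every $0<\theta<1$.*

**Proof.** By [1, 17], there are constants $B\ge1$ and $0<\eta<1$ for which the following is NP-hard. Given a 3CNF formula with $m$ clauses, each variable occurring at most $B$ times, decide whether it is satisfiable or every assignment violates at least $\eta m$ clauses.

Apply the textbook reduction to 3-coloring, which uses a palette triangle, two vertices per variable and a constant-size gadget per clause. Replace each palette vertex by $m$ nonadjacent copies. The graph has $O(m)$ vertices and is 3-colorable if the formula is satisfiable.

Suppose it becomes 3-colorable after deleting fewer than $\eta m/B$ vertices. A palette triangle survives, and fewer than $\eta m$ clauses lose a gadget vertex or a vertex of one of their variables. The coloring gives an assignment satisfying all other clauses. This proves the first claim.

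The second claim follows by taking $\delta=\theta/3$. ◀

▶ **Lemma 7.** *Suppose $\mathrm{Gap}(\theta)$ is NP-hard. Fix $j\ge1$ and $\gamma,c>0$. Let $h=h(n)$ be polynomial-time computable with $j\le h\le n$, and put $\Lambda=\binom hj$. Call a tuple $(H_1,\dots,H_h)$ of graphs, each on at most $n^{\gamma/2}$ vertices,* valid *if exactly $j$ are yes-instances and the rest are no-instances. Let $J$ be the set of indices of the yes-instances.*

*Suppose a randomized $\mathrm{poly}(n)$ time algorithm outputs at most $m=m(n)$ subsets of $[h]$, and on every valid tuple includes $J$ with probability at least $m/\Lambda+n^{-c}$. Then $\mathrm{NP}=\mathrm{RP}$.*

**Proof.** The assumption forces $m<\Lambda$, and we may increase $c$ to an integer. By Valiant and Vazirani [23], it suffices to find, in randomized polynomial time, the satisfying assignment $x^*\in\mathbb F_2^N$ of a formula $\phi$ that has exactly one. Take $n=|\phi|^K$ for a large constant $K$.

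Let $2^q$ be the least power of two that is at least $2\Lambda n^c$. Define $\pi:\mathbb F_2^q\to\binom{[h]}j$ by reading the input as an integer, reducing it modulo $\Lambda$, and taking the $j$-set of that lexicographic rank. Each fiber has at most $2^q/\Lambda+1$ elements. By binary search, $\pi$ is computable in time $\mathrm{poly}(\log n)$.

For a matrix $M\in\mathbb F_2^{q\times N}$ and $a\in[h]$, form the circuit

$$\phi_a(x)=\phi(x)\wedge[a\in\pi(Mx)].$$

Reduce its satisfiability to an instance $H_a$ of $\mathrm{Gap}(\theta)$. This graph has $\mathrm{poly}(|\phi|,\log n)$ vertices, which is at most $n^{\gamma/2}$ when $K$ is large. For every $M$, the tuple is valid and $J=\pi(Mx^*)$.

Choose $M$ uniformly and run the algorithm. Let $f:\mathbb F_2^q\to\{0,1\}$ be the indicator of the preimage of its output under $\pi$. Put $\hat f(u)=2^{-q}\sum_z f(z)(-1)^{u\cdot z}$. Then

$$\mathbb E f(Mx^*)\ge \frac m\Lambda+n^{-c},\qquad \hat f(0)\le\frac m\Lambda+\frac m{2^q}\le\frac m\Lambda+\frac{n^{-c}}2 .$$

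Expanding $f(Mx^*)$ in the Fourier basis, we find a fixed $u\ne0$ with

$$\mathbb E\big[\hat f(u)\,(-1)^{(M^{\top}u)\cdot x^*}\big]\ \ge\ \zeta:=2^{-q-1}n^{-c}.$$

The vector $M^\top u$ is uniform in $\mathbb F_2^N$. Given $y\in\mathbb F_2^N$, sample $M$ uniformly subject to $M^\top u=y$, compute $f$, and output a random sign with mean $\hat f(u)$. For uniform $y$, this sign has correlation at least $\zeta$ with $(-1)^{y\cdot x^*}$.

The Goldreich–Levin algorithm [10] makes $\mathrm{poly}(N,1/\zeta)$ calls to such a predictor and returns a list containing $x^*$ with probability at least $1/2$. We run it for every $u\ne0$ and test all candidates on $\phi$. Since $2^q$ and $1/\zeta$ are polynomial in $n$, this takes polynomial time. ◀

**Construction.** Let $H$ be a graph on $v\le\sqrt k$ vertices. Replace each vertex by $\lfloor s/v\rfloor$ nonadjacent copies, and add fewer than $v$ isolated vertices to obtain a graph $H'$ on $s$ vertices. Let $\widehat H$ be the Cartesian product $H'\square K_3$. Its vertex set is $V(H')\times\mathbb Z_3$, and its edges join $(u,a)$ to $(u,a')$ for $a\ne a'$, and $(u,a)$ to $(u',a)$ for $uu'\in E(H')$.

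Independent sets of $\widehat H$ are exactly the proper partial 3-colorings of $H'$. They always have size at most $s$, and they have size at most $\theta s+\sqrt k$ if $H$ is a no-instance. If $H$ is a yes-instance, take a 3-coloring $\chi$ of $H'$. Then $(u,a)\mapsto\chi(u)+a$ colors $\widehat H$ with three classes of size $s$.

Put $h=j+\lfloor(n-k)/(3s)\rfloor$, so that $\binom hj=\Lambda_r(n,k)$. Given a valid tuple, partition $V$ uniformly at random into the following *parts*:

- blocks $B_1,\dots,B_h$ of size $3s$, where $B_a$ carries $\widehat H_a$;
- $r-3j$ independent sets of size $s$;
- a clique on the remaining vertices.

Join each pair of vertices in different parts independently with probability $1/2$. Let $S$ be the union of the blocks indexed by $J$ and the $r-3j$ independent sets.

The set $S$ is uniformly random and has an $r$-coloring with classes of size $s$. Conditioned on $S$, $G[S]$ and $G[V\setminus S]$, its cut is uniform. Hence $G$ is an instance of $\mathrm{SRP}_r(n,k)$ whose adversary ignores the cut. It is constructed without knowledge of $J$.

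▶ **Lemma 8.** *Let $b_0=\lceil4\log_2n\rceil$. With probability $1-n^{-\omega(1)}$, every independent set $I$ of $G$ satisfies at least one of the following:*

1. *$|I|\le s+3b_0$ and $|I\setminus S|\le3b_0$;*
2. *$|I|\le\theta s+\sqrt k+3b_0$.*

**Proof.** Except with probability $n^{2b_0}2^{-b_0^2}\le n^{-2b_0}$, there is an edge between any two $b_0$-sets that meet no common part. Assume this event.

If $I$ has at least $b_0$ vertices in some part, it has fewer than $b_0$ outside that part. Suppose instead that it has fewer than $b_0$ vertices in every part. If $|I|\ge3b_0$, some union of parts contains between $b_0$ and $2b_0$ of its vertices. At least $b_0$ then lie in the other parts, a contradiction.

Thus all but at most $3b_0$ vertices of $I$ lie in one part. The first alternative holds if that part is in $S$, and the second holds otherwise. ◀

**Proof of Theorem 2.** Use the construction with $\theta=\theta_0$, and put $\epsilon=(1-\theta_0)/(2r)$. Assume the event of Lemma 8. Let $W$ be a $k$-set containing an $r$-colorable set $U$ with

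$$|U|\ge(1-\epsilon)k=k-(1-\theta_0)s/2.$$

If a color class of $U$ satisfied the second alternative of Lemma 8, we would have $|U|\le k-(1-\theta_0)s+o(s)$. So all classes satisfy the first, and $|U\setminus S|\le3rb_0$. Taking $U=W$ proves the last assertion of the theorem.

In general, we get $|S\setminus W|=|W\setminus S|\le s/2+3rb_0<s$. Therefore

$$J=\{a:|W\cap B_a|\ge2s\}.$$

Apply this rule to each output of an algorithm that violates the theorem. We obtain at most $\ell$ subsets of $[h]$, and they include $J$ with probability at least $\ell/\Lambda_r(n,k)+n^{-c}-n^{-\omega(1)}$. Lemma 7, with $c+1$ in place of $c$, gives $\mathrm{NP}=\mathrm{RP}$. ◀

### 3.2 A Polynomial List Containing the Planted Set

We now turn to Theorem 3. This subsection adapts the greedy method of [2, 11, 14] to $r$ colors.

Let $G_u\in\{\pm1\}^V$ have $G_u(v)=1$ exactly when $uv$ is an edge, so that $G_u(u)=-1$. For a triple $\alpha$ of distinct vertices, let $G_\alpha$ be the coordinatewise product of their three vectors. Write $\langle x,y\rangle_T=\sum_{v\in T}x(v)y(v)$. Set

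$$\tau=\sqrt{(2r+10)\,n\ln n},\qquad b=\lceil100r^2\ln n\rceil,\qquad d=2b+4r,\qquad D=r^2d.$$

We choose $C$ so large that $s\ge100\tau$ and $s^2>9Dn$.

▶ **Lemma 9.** *With probability at least $1-n^{-r}$, the following hold.*

*(R1) For every triple $\alpha\subset S$, every $x\in S\setminus\alpha$, every $y\notin S$ and every $v\ne y$, each of*

$$\langle G_\alpha,G_x\rangle_{V\setminus S},\qquad\langle G_\alpha,G_y\rangle_S,\qquad\langle G_v,G_y\rangle_S$$

*has absolute value at most $\tau$.*

*(R2) For every $z\in\{\pm1\}^V$, at most $n$ triples $\alpha\subset S$ have $\langle G_\alpha,z\rangle_{V\setminus S}\ge4\tau$.*

*(R3) There is no set $T\subseteq V\setminus S$ with $|T|\le k$ for which $S$ contains $b$ disjoint pairs $\{u,v\}$ with $\langle G_u,G_v\rangle_T\ge s/4$.*

**Proof.** Each of the at most $n^4$ quantities in (R1) is a sum of at most $n$ independent uniform signs. By Hoeffding's inequality, (R1) fails with probability at most $2n^{-r-1}$.

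For (R2) we follow the 1-norm argument of [11], which builds on [24]. For a nonempty family $\mathcal B$ of triples in $S$, let $f_{\mathcal B}=|\mathcal B|^{-1}\sum_{\alpha\in\mathcal B}G_\alpha$. For $y\notin S$, the variables $G_\alpha(y)$ are orthonormal, so $\mathbb E|f_{\mathcal B}(y)|\le|\mathcal B|^{-1/2}$. Put

$$F=\max_{\mathcal B}\sum_{y\notin S}\big(|f_{\mathcal B}(y)|-\mathbb E|f_{\mathcal B}(y)|\big).$$

Let $\sigma_y$ be independent uniform signs. Symmetrization and the contraction principle [12] give

$$\mathbb EF\le2\,\mathbb E\max_{\mathcal B}\sum_{y\notin S}\sigma_yf_{\mathcal B}(y)=2\,\mathbb E\max_\alpha\sum_{y\notin S}\sigma_yG_\alpha(y)\le2\sqrt{6n\ln n}\le2\tau .$$

Changing the edges between one vertex $y$ and $S$ changes $F$ by at most 1. By McDiarmid's inequality, $F\le3\tau$ except with probability $\exp(-2\tau^2/n)$. If the family $\mathcal B$ counted in (R2) is nonempty, then

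$$4\tau\le\langle f_{\mathcal B},z\rangle_{V\setminus S}\le\sum_{y\notin S}|f_{\mathcal B}(y)|\le n|\mathcal B|^{-1/2}+3\tau.$$

Hence $|\mathcal B|\le n^2/\tau^2\le n$.

For (R3), fix $T$ and $b$ disjoint pairs. Their inner products are independent, and each reaches $s/4$ with probability at most $\exp(-k/(32r^2))$. All of them do so with probability at most $n^{-3k}$. There are at most $(n+1)^kn^{2b}\le n^{2k}$ choices. The three failure probabilities sum to less than $n^{-r}$. ◀

From now on, the analysis of the algorithm assumes (R1)–(R3). The next lemma is a Plotkin-type bound that plays the role of [14, Lemma 6].

▶ **Lemma 10.** *Suppose $|T|\le k$ and $|T\cap S_i|\ge s/2$. Among any $4r$ vertices of $S_i$, there are distinct $u,v$ with $\langle G_u,G_v\rangle_T\ge|T\cap S_i|-s/4$.*

**Proof.** Let $z$ be the sum of the $4r$ vectors. It equals $-4r$ on $S_i$, so $\langle z,z\rangle_T\ge16r^2|T\cap S_i|$. If there were no such pair, expanding the square would give

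$$\langle z,z\rangle_T<4rk+16r^2\big(|T\cap S_i|-s/4\big)=16r^2|T\cap S_i|.\qquad◀$$

For $W\subseteq V$, define

$$\mathrm{cl}(W)=\{u\in V:\langle G_u,G_v\rangle_W\ge s/4\text{ for some }v\ne u\}.$$

▶ **Lemma 11.** *If $|W\Delta S|\le s/10$, then $\mathrm{cl}(W)\subseteq S$ and $|S\setminus\mathrm{cl}(W)|\le4r^2$.*

**Proof.** Replacing $S$ by $W$ changes an inner product by at most $s/10$. Since $\tau+s/10<s/4$, property (R1) gives the inclusion.

By Lemma 10 with $T=S$, any $4r$ vertices of a class include a pair whose inner product over $W$ is at least $3s/4-s/10$. So $\mathrm{cl}(W)$ misses fewer than $4r$ vertices of each class. ◀

---

**Algorithm 1** Computing the candidates.

1. For every triple $\alpha\subset V$, let $V_\alpha=\{x\in V:\langle G_\alpha,G_x\rangle_V\ge s/4\}$.
2. Form every union $W$ of at most $r\lceil3r\ln(20r)\rceil$ of these sets.
3. Return the list $\mathcal L$ of all $k$-sets of the form $\mathrm{cl}(W)\cup X$ with $|X|\le4r^2$.

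---

▶ **Lemma 12.** *Algorithm 1 runs in polynomial time, and $S\in\mathcal L$.*

**Proof.** The running time is polynomial because $r$ is fixed.

Let $\alpha\subset S$ and $y\in V_\alpha\setminus S$. By (R1), $\langle G_\alpha,G_y\rangle_{V\setminus S}\ge s/4-\tau\ge4\tau$. Applying (R2) to each $z=G_y$ gives

$$\sum_{\alpha\subset S}|V_\alpha\setminus S|\le n^2\le s^4/\ln^2n.$$

Call $\alpha$ *noisy* if $|V_\alpha\setminus S|>s/\ln n$. At most $s^3/\ln n$ triples in $S$ are noisy.

Let $U\subseteq S_i$ have size at least $s/(20r)$. Draw $x_1,\dots,x_4$ independently and uniformly from $U$, and put $Z=\sum_{v\in S}\prod_{a=1}^4G_{x_a}(v)$. Then

$$\mathbb EZ=\sum_{v\in S}\big(\mathbb E\,G_{x_1}(v)\big)^4\ge s,$$

because each $v\in S_i$ contributes 1. Since $Z\le rs$, we have $Z\ge s/2$ with probability at least $1/(2r)$.

With probability $1-o(1)$, the four vertices are distinct and $\alpha=\{x_1,x_2,x_3\}$ is not noisy. If also $Z\ge s/2$, then (R1) gives $x_4\in V_\alpha$. Hence, for some triple $\alpha$ that is not noisy, $V_\alpha$ covers at least a $1/(3r)$ fraction of $U$.

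Apply this repeatedly to the uncovered part of each class. After at most $\lceil3r\ln(20r)\rceil$ rounds per class, the union $W$ of the chosen sets satisfies

$$|W\Delta S|\le s/20+O(s/\ln n)\le s/10.$$

Lemma 11 now shows that $S\in\mathcal L$. ◀

### 3.3 Shortening the List

Call $W\in\mathcal L$ *admissible* if it passes two tests.

- (A1) No two distinct vertices $u,v\notin W$ have $\langle G_u,G_v\rangle_W\ge s/4$.
- (A2) There is no $W'\in\mathcal L$ for which $W$ contains $b$ disjoint pairs $\{u,v\}$ with $\langle G_u,G_v\rangle_{W'\setminus W}\ge s/4$.

Both tests take polynomial time, the second by maximum matching. By (R1) and (R3), $S$ is admissible. A *side* is an admissible set or the complement of one.

▶ **Lemma 13.** *For every side $X$ and every class $S_i$, either $|S_i\setminus X|\le d$ or $|S_i\cap X|\le d$.*

**Proof.** The statement is unchanged by complementing $X$, so let $X$ be admissible. If $|S_i\cap X|\ge s/2$, then Lemma 10 with $T=X$ and test (A1) give $|S_i\setminus X|<4r$.

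Otherwise, Lemma 10 applies with $T=S\setminus X$. If $|S_i\cap X|\ge2b+4r$, we can use it $b$ times to find disjoint pairs in $S_i\cap X$ whose inner products over $S\setminus X$ are at least $s/4$. This contradicts (A2) with $W'=S\in\mathcal L$. ◀

An *atom* is an intersection $P$ of between one and $r$ sides such that

1. $\big||P|-ws\big|\le D$ for an integer $w\in\{1,\dots,r\}$, called the *weight* of $P$; and
2. $\min(|P\cap X|,|P\setminus X|)\le2D$ for every side $X$.

All atoms can be listed in polynomial time. Greedily choose a maximal family $\mathcal A$ of atoms whose pairwise intersections have size at most $2D$.

▶ **Lemma 14.** *Every atom $P$ satisfies $|P\Delta Q|\le4rD$ for some $Q\in\mathcal A$. Moreover, $|\mathcal A|<2n/s$, and the total weight of $\mathcal A$ is at most $(n+4Dn^2/s^2)/s$.*

**Proof.** By maximality, $|P\cap Q|>2D$ for some $Q\in\mathcal A$, possibly $P$ itself. Each side $X$ used to define $Q$ then has $|P\cap X|>2D$, and therefore $|P\setminus X|\le2D$. Hence $|P\setminus Q|\le2rD$. The same argument bounds $|Q\setminus P|$.

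Consider $m$ members of $\mathcal A$ with total weight $\omega$. By inclusion–exclusion, their union has size at least $\omega s-mD-\binom m2\cdot2D$. Thus

$$\omega s\le n+m^2D.\tag{1}$$

If we could take $m=\lceil2n/s\rceil\le3n/s$, then (1) would give $2n\le n+9Dn^2/s^2<2n$. So $|\mathcal A|<2n/s$. Applying (1) to all of $\mathcal A$ finishes the proof. ◀

▶ **Lemma 15.** *The set $S$ can be partitioned into sets $A_1,\dots,A_g$, each a union of color classes, with the following property. There are distinct $P_1,\dots,P_g\in\mathcal A$ such that $|P_a\Delta A_a|\le5rD$ and $P_a$ has weight $|A_a|/s$ for every $a$.*

**Proof.** Say that $S_i$ *lies in* a side $X$ if $|S_i\setminus X|\le d$. By Lemma 13 and $2d<s$, each class lies in exactly one of $X$ and its complement. Put two classes in the same group if they lie in the same sides. Let $A_1,\dots,A_g$ be the unions of the groups.

Fix $a$. For every $a'\ne a$, choose a side $X_{a'}$ in which the classes of $A_a$ lie and those of $A_{a'}$ do not. Since $S$ is a side, the set

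$$P=S\cap\bigcap_{a'\ne a}X_{a'}$$

is an intersection of at most $r$ sides. It misses at most $(r-1)d$ vertices of each class in $A_a$, and it contains at most $d$ vertices of every other class. Hence $|P\Delta A_a|\le D$.

For any side $X$, one of $A_a\cap X$ and $A_a\setminus X$ has size at most $rd\le D$. It follows that $P$ is an atom of weight $|A_a|/s$.

Lemma 14 gives $P_a\in\mathcal A$ with $|P_a\Delta A_a|\le(4r+1)D\le5rD$. Since $D=o(s)$, this atom has the same weight as $P$, and different groups give different atoms. ◀

Call an atom *light* if its weight is 1 or 2, and *heavy* otherwise.

---

**Algorithm 2** A list of at most $\Lambda_r(n^+,k)$ sets.

1. Run Algorithm 1 and compute $\mathcal A$.
2. Discard each light atom of weight $w$ that cannot be made $w$-colorable by deleting at most $5rD$ vertices.
3. List all *packings*, meaning subfamilies of the remaining atoms with total weight exactly $r$. The *heavy part* of a packing is its set of heavy atoms.
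4. For each inclusion-minimal heavy part, choose one packing with that heavy part. Output its union, adding or removing arbitrary vertices to make the size $k$.

---

**Proof of Theorem 3.** Step 2 asks for a vertex cover or an odd cycle transversal of size $O(\log n)$. Such a set of size $p$, if one exists, can be found in time $2^{O(p)}\mathrm{poly}(n)$, by branching and by [19] respectively. A packing has at most $r$ members. So the algorithm runs in polynomial time.

*Correctness.* The atoms $P_1,\dots,P_g$ of Lemma 15 survive Step 2 and form a packing. Let $\mathcal H^*$ be its heavy part. Some inclusion-minimal heavy part is contained in $\mathcal H^*$. Consider the packing chosen for it.

Each member of weight $w$ becomes $w$-colorable after deleting at most $5rD$ vertices. For heavy members this follows from Lemma 15, and for light members from Step 2. Give the members disjoint palettes. Their union then becomes $r$-colorable after deleting at most $5r^2D$ vertices. By the estimate used for (1), the size of the union differs from $k$ by at most $r^2D$. The corresponding output has value at least $k-6r^2D=k-O(\log n)$.

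*List size.* For large $C$, Lemma 14 bounds the total weight of $\mathcal A$ by $n^+/s$. Let $m$ be the number of heavy atoms, and let $\mathcal H$ be the heavy part of any packing. Since the packing has weight $r$,

$$|\mathcal H|\le j,\qquad m-|\mathcal H|\le\Big\lfloor\frac{n^+/s-r}{3}\Big\rfloor=\Big\lfloor\frac{r(n^+-k)}{3k}\Big\rfloor .$$

The coefficient $\binom{x+y}{x}$ is nondecreasing in both $x$ and $y$, so $\binom m{|\mathcal H|}\le\Lambda_r(n^+,k)$. The minimal heavy parts form an antichain, and the LYM inequality [15] gives

$$\sum_{\mathcal H\text{ minimal}}\binom m{|\mathcal H|}^{-1}\le1.$$

There are therefore at most $\Lambda_r(n^+,k)$ of them.

*The case $r\le3$.* If a chosen packing has only light atoms, output its union with the vertices found in Step 2 removed. This set is $r$-colorable and has at least $k-6r^2D$ vertices.

Otherwise $r=3$ and the packing is a single heavy atom $P$, and we output $\mathrm{cl}(P)$. When $P\in\mathcal H^*$, we have $|P\Delta S|\le5rD\le s/10$. By Lemma 11, the output is then a subset of $S$ with at least $k-36$ vertices. ◀

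### 3.4 Weaker Approximations

**Proof of Theorem 5.** In both parts $r=3j$. Under Hypothesis 4, the construction of Section 3.1 is available for every $0<\theta<1$. On the event of Lemma 8, every $r$-colorable set $U$ satisfies

$$|U\setminus S|\le\theta k+o(k).\tag{2}$$

*Part (a).* Take $\theta=\beta/3$. Here $S$ is one of $h=\lfloor n/k\rfloor$ blocks. By (2), a 3-colorable set with at least $\beta k$ vertices has more than half of them in $S$. Map each output set to a block that meets it in the most vertices, and apply Lemma 7 as in the proof of Theorem 2.

*Part (b), lower bound.* Put $\eta=\beta-(e-1)/j$ and $\theta=\eta/3$. Say that a $k$-set $W$ *hits* a block if it contains at least $\eta s$ of its vertices. It hits at most $r/\eta$ blocks. If $\mathrm{val}(W)\ge\beta k$, then (2) gives

$$|W\cap S|\ge3s(e-1)+\eta k/2.$$

The blocks of $S$ that are not hit contribute at most $j\eta s=\eta k/3$ vertices. Hence $W$ hits at least $e$ blocks of $S$.

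Replace each output $W$ by all $j$-subsets of $[h]$ that contain at least $e$ indices of blocks hit by $W$. Since $h=\lfloor jn/k\rfloor\ge jn/(2k)$, their number is at most

$$\Big(\frac r\eta\Big)^e\binom{h-e}{j-e}\le\Big(\frac{rj}{\eta h}\Big)^e\binom hj\le\Big(\frac{2rk}{\eta n}\Big)^e\binom hj .$$

A list of size at most $\frac12(\eta n/(2rk))^e$ would thus yield at most $\frac12\binom hj$ subsets that include $J$ with probability at least $0.99-o(1)$. Lemma 7 excludes this.

*Part (b), upper bound.* Run Steps 1–3 of Algorithm 2. Consider every set $\mathcal H$ of at most $e$ heavy atoms with total weight at most $r$. If some packing has heavy part $\mathcal H$, take the union of one such packing. Otherwise take the union of $\mathcal H$. Adjust the size to $k$ and output the result. By Lemma 14, there are $O((n/k)^e)$ outputs.

If $|\mathcal H^*|\le e$, the output for $\mathcal H^*$ has value $k-O(\log n)$, as in the proof of Theorem 3. Otherwise, any $e$ members of $\mathcal H^*$ have total weight between $3e$ and $r$. Their output has value at least

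$$3es-O(\log n)=(e/j)k-O(\log n)\ge\beta k.\qquad◀$$

## 4 Conclusion

Suppose that any nearly 3-colorable $k$-set is an acceptable answer and that $\sqrt{n\log n}\ll k\ll n$. Then the list of size $n^{18}$ in [14] can be shortened to $(1+o(1))n/k$. Unless $\mathrm{NP}=\mathrm{RP}$, this is asymptotically optimal for success with high probability, even on instances with an essentially unique solution. With more colors, every three of them cost another factor of order $n/k$.

Theorem 3 loses $O(\log n)$ vertices, and for $r\ge4$ it does not identify the vertices to delete. We do not know the best list size when $r\geq 3$ and a set of value exactly $k$ is required. Our algorithm also reads the number of colors of an atom from its size, so unequal color classes may lead to a different formula. Finally, the exponent of its running time is large and depends on $r$, and it would be interesting to reduce it.
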